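\documentclass[review]{elsarticle}

\usepackage{hyperref}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{mathtools}

\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Example}{Example}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{Orthogonal Helmholtz Decomposition of Exponentially Stable Systems by Dynamic Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A vector field that splits into a gradient and a divergence-free field, orthogonal at every point, comes with a natural Lyapunov function candidate. Every linear system splits in this way, but a stable quadratic system need not. We show that the obstruction disappears once auxiliary states are appended, with the original equations, coordinates and time left unchanged. Take any smooth system with an exponentially stable equilibrium or limit cycle, and any compact subset of its domain of attraction. Then finitely many auxiliary states give a system that has the decomposition near a compact positively invariant set whose projection covers that subset, and the potential is a smooth strict Lyapunov function. One state suffices near the attractor. The levels at which the potential can have compact sublevel sets are determined exactly. The number of states may have to grow with the level, and no such extension exists for an exponentially attracting set of non-integer upper box dimension. For dissipative systems whose domain of attraction is dense, such an extension represents the stationary density under small additive noise as a marginal of a Gibbs density, up to an exponentially small error. Furthermore, if the potential may be unbounded below, then every smooth vector field on a closed connected Riemannian manifold has a decomposable extension by one state whose Gibbs marginals are exactly its stationary densities, at all noise levels simultaneously.
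\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Sec1}

Stability of a nonlinear system is usually certified by a \emph{Lyapunov function} (LF), whose sublevel sets then give estimates of the \emph{domain of attraction} (DA). Converse theorems such as \cite{Wilson} guarantee that a LF exists, but they say little about how it is related to the structure of the vector field.

One way of tying the two together was proposed by Suda \cite{Suda1,Suda2} and by Liu \cite{Liu}. One writes the vector field as
\begin{equation}\label{OHD}
F=-\nabla V+h,\qquad \dv h=0,\qquad \left<h,\nabla V\right>=0 .
\end{equation}
We call \eqref{OHD} an \emph{orthogonal Helmholtz decomposition} (OHD) with potential $V$. The motion is then a steepest descent of $V$ combined with a volume preserving circulation along its level sets. Liu proved, by means of a Riccati equation, that every linear system has an OHD. The same paper gives a sufficient condition for nonlinear systems and asks how far the approach reaches. Further special classes are treated in \cite{Suda2,LeeTrutnau}, and \cite{LeeTrutnau} also contains examples with no OHD. The decomposition is equally important in the presence of noise. It makes the Gibbs density $e^{-\beta V}$ stationary for every inverse noise level $\beta$, a property on which the sharp metastability results of \cite{LeeSeo,LePeutrecMichel} are built.

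For nonlinear systems there are two separate obstructions. First, orthogonality alone forces a positive definite $V$ with compact sublevel sets to be the Freidlin--Wentzell \emph{quasipotential} \cite{FW}. This function is smooth near an exponentially stable equilibrium \cite{DayDarden}, but it may develop singularities farther away \cite{GrahamTel,DMS}. Second, even where it is smooth, the remainder $h$ need not be divergence-free. The stationary density then carries a nonconstant prefactor. This prefactor has been analyzed rigorously in regions where the quasipotential is smooth \cite{Day,Mikami}, and by formal methods near its singularities \cite{DMS,MaierStein}.

In this paper, we remove both obstructions by \emph{dynamic extension}. We keep the equation $\dot x=f(x)$ as it is, and append an equation $\dot z=k(x,z)$ so that the enlarged system has an OHD in the Euclidean metric. The results are the following.
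\begin{enumerate}[1)]
\item For every exponentially stable equilibrium or limit cycle of a smooth system, this can be done over any compact part of the DA, with a smooth strict LF as potential (Theorem \ref{ThmCompact}). Near the attractor a single auxiliary state is enough. We also determine exactly which sublevel sets of the potential can be made compact (Theorems \ref{ThmNec} and \ref{ThmMain}).
\item These statements have sharp limits. For a planar quadratic system, the number of states must grow with the level (Example \ref{Exa}). An exponentially attracting set of non-integer upper box dimension has no such extension at all (Theorem \ref{ThmFractal}).
\item If the system in 1) is dissipative and the DA is dense, then its stationary density is a marginal of a Gibbs density up to an exponentially small error. This holds also at the singularities of the quasipotential (Theorem \ref{ThmGibbs}).
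\item On a closed connected Riemannian manifold, every smooth vector field has a one-state extension with an OHD whose Gibbs marginals are exact at all noise levels (Theorem \ref{ThmAll}). Here the potential is unbounded below, so it is not a stability certificate.
\end{enumerate}

Auxiliary states were used to construct LFs, without the structure \eqref{OHD}, by Sassano and Astolfi \cite{SassanoAstolfi}. A physical argument mapping noisy dissipative systems to Hamiltonian ones is given in \cite{Xing}. For finite Markov chains, the closest analogue of 4) is the tree theorem, in which spanning trees play the role of auxiliary states \cite{FW,AnantharamTsoucas}. Our proof of 1) has two steps. Orthogonality is obtained from a generating function made of broken extremals, a device from Morse theory and symplectic topology \cite{Chaperon,LaudenbachSikorav}. The divergence condition is then reduced to a wave equation that degenerates on the attractor. We solve it by a Laplace transform in $\beta$, an idea that goes back to \cite{BalianBloch} in quantum mechanics. The key is a Sobolev estimate that holds uniformly in a half-plane of complex $\beta$. Uniform estimates for real vanishing viscosity appear, for Anosov flows, in \cite{DyatlovZworski}.

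The rest of the paper is arranged as follows. Section \ref{Sec2} describes the approach, states the existence theorem and establishes its limits. The existence theorem is proved in Section \ref{Sec3}. Stationary densities are treated in Section \ref{Sec4}, and Section \ref{Sec5} concludes.

\section{A dynamic extension based approach}\label{Sec2}

Consider the system
\begin{equation}\label{SYS}
\dot x=f(x),\qquad x\in\R^n,
\end{equation}
where $f$ is smooth, which always means $C^\infty$. Let $\Gamma$ be a compact asymptotically stable invariant set and $\mathcal{D}$ its DA. An extension of \eqref{SYS} of \emph{order} $N\ge0$ is a smooth vector field
\begin{equation*}
F(x,z)=\big(f(x),k(x,z)\big)
\end{equation*}
on an open set $U\subset\R^n\times\R^N$. We write $\pr(x,z)=x$, and denote partial gradients by subscripts. The field $F$ has an OHD with potential $V$ exactly when
\begin{align}
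\left<F+\nabla V,\nabla V\right>&=0,\label{ORT}\\
\dv F+\Delta V&=0.\label{DIV}
\end{align}
These equations have the useless solution $N=1$, $k=-z\dv f$, $V=0$. What we want is a potential that is a LF.

\begin{Definition}\label{Def}
A \emph{transverse extension} is an extension $F$ together with a smooth solution $V\ge0$ of \eqref{ORT}, such that $\{V=0\}$ is compact and projects onto $\Gamma$, and $\nabla V\ne0$ wherever $V>0$. It is called a \emph{Lyapunov extension} if \eqref{DIV} holds as well. It has \emph{height} $c>0$ if $\{V\le c\}$ is compact. When $\Gamma$ is an equilibrium or a closed orbit, it is called \emph{regular} if $\{V=0\}$ is a submanifold that projects diffeomorphically onto $\Gamma$, and the Hessian of $V$ is positive definite in the directions normal to it.
\end{Definition}

After shrinking $U$, every transverse extension has some positive height. To see which heights can occur, define the action of an absolutely continuous path, and the quasipotential, by
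\begin{equation*}
I(\gamma)=\frac14\int\Vert\dot\gamma-f(\gamma)\Vert^2\,\mathrm{d}t,\qquad
Q(x)=\inf\{I(\gamma):\gamma\text{ joins }\Gamma\text{ to }x\}.
\end{equation*}
The function $Q$ vanishes on $\Gamma$ and increases by at most $I(\gamma)$ along any path $\gamma$. It is continuous, because a short segment traversed at unit speed has small action. We call $c>0$ \emph{admissible} if $\{Q\le c\}$ is a compact subset of $\mathcal{D}$. In that case all slightly larger levels are admissible too. Indeed, the minimum of $Q$ on the boundary of a compact neighborhood of $\{Q\le c\}$ in $\mathcal{D}$ exceeds $c$, and every path leaving the neighborhood meets that boundary.

\begin{Theorem}\label{ThmNec}
If a transverse extension has height $c$, then $c$ is admissible, $\pr\{V\le c\}=\{Q\le c\}$, and $Q(x)=\min_zV(x,z)$ on this set.
\end{Theorem}

\begin{proof}
By \eqref{ORT}, the derivative of $V$ is $-\Vert\nabla V\Vert^2$ along $F$ and $\Vert\nabla V\Vert^2$ along $F+2\nabla V$. Let $V(x,z)\le c$. By compactness, the forward orbit of $(x,z)$ under $F$ and its backward orbit under $F+2\nabla V$ both tend to $\{V=0\}$. The first fact gives $x\in\mathcal{D}$. The second orbit projects to a path with $\dot\gamma-f(\gamma)=2V_x$, whose action is at most $\int\Vert\nabla V\Vert^2\mathrm{d}t=V(x,z)$. Hence $Q(x)\le V(x,z)$.

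Conversely, a path $\gamma$ in $\R^n$ can be lifted by solving $\dot z=k(\gamma,z)$. Along the lift,
\begin{equation}\label{LIFT}
\frac{\mathrm{d}V}{\mathrm{d}t}=-\Vert\nabla V\Vert^2+\left<V_x,\dot\gamma-f(\gamma)\right>\le\frac14\Vert\dot\gamma-f(\gamma)\Vert^2 .
\end{equation}
Choose a compact neighborhood $C\subset U$ of $\{V\le c\}$, and $\delta>0$ such that $V>c+\delta$ on $\partial C$. If $\gamma$ starts on $\Gamma$ and $I(\gamma)\le c+\delta$, then a lift starting in $\{V=0\}$ stays in $C$ and ends at a point where $V\le I(\gamma)$. Now let $Q(x)\le c$. Letting $I(\gamma)\to Q(x)$, we find $(x,z)\in C$ with $V(x,z)\le Q(x)$. All the assertions follow.
\end{proof}

We say that an equilibrium is \emph{exponentially stable} if its Jacobian is Hurwitz, and that a limit cycle is exponentially stable if its nontrivial Floquet multipliers lie in the open unit disc. Our main result is that, for these attractors, there is no obstruction other than Theorem \ref{ThmNec}.

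\begin{Theorem}\label{ThmMain}
Let $\Gamma$ be an exponentially stable equilibrium or limit cycle of \eqref{SYS}.
\begin{enumerate}[1)]
\item A Lyapunov extension of height $c$ exists if and only if $c$ is admissible. It can then be chosen regular.
\item For all sufficiently small $c>0$, there is a regular Lyapunov extension of height $c$ and order $1$.
\end{enumerate}
\end{Theorem}

The proof occupies Section \ref{Sec3}. If one accepts invariant sets that are not full sublevel sets, then the construction exhausts the whole DA.

\begin{Theorem}\label{ThmCompact}
Let $\Gamma$ be an exponentially stable equilibrium or limit cycle, and let $K\subset\mathcal{D}$ be compact. Then there are a regular Lyapunov extension and a compact positively invariant set $\Omega\subset U$ with $K\subset\pr\Omega$.
\end{Theorem}

\begin{proof}
By \cite{Wilson}, there is a smooth proper function $W:\mathcal{D}\to[0,\infty)$ that vanishes exactly on $\Gamma$ and satisfies $\left<f,\nabla W\right><0$ elsewhere. Scale it so that $W\le1$ on $K$. The open set $\{W<2\}$ is connected. Hence there is $c>0$ such that every point of $\{W\le1\}$ can be reached from $\Gamma$ by a path in $\{W<2\}$ of action at most $c$.

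Put $\tilde f=(1+L\zeta(W))f$, where $L>0$, and $\zeta\ge0$ is smooth, supported in $(2,5)$ and equal to $1$ on $[3,4]$. This field has the same orbits as $f$. On the shell $\{3\le W\le4\}$ we have $\left<f,\nabla W\right>\le-\theta\Vert\nabla W\Vert^2$ for some $\theta>0$. Therefore
\begin{equation*}
\frac{\mathrm{d}}{\mathrm{d}t}\,\theta LW(\gamma)\le\frac14\Vert\dot\gamma-\tilde f(\gamma)\Vert^2
\end{equation*}
for paths in the shell, and crossing it outwards costs at least $\theta L$. If $\theta L>c$, then $c$ is admissible for $\tilde f$. Apply Theorem \ref{ThmMain} to $\tilde f$, and restrict the extension to the points over $\{W<2\}$, where $\tilde f=f$. The set $\Omega=\{V\le c,\ W\le1\}$ is compact and positively invariant. By Theorem \ref{ThmNec}, it projects onto $\{W\le1\}$.
\end{proof}

We shall use the Hamiltonian $H(x,p)=\left<f(x)+p,p\right>$, whose equations are
\begin{equation}\label{HAM}
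\dot x=f(x)+2p,\qquad\dot p=-Df(x)^Tp .
\end{equation}
Their solutions are the extremals of $I$, and on them $I=\int\Vert p\Vert^2\mathrm{d}t$. The next example shows that auxiliary states are needed, and that their number must be allowed to depend on the height.

\begin{Example}\label{Exa}
\normalfont
Consider the globally asymptotically stable system
\begin{equation*}
\dot x_1=-x_1+x_2^2,\qquad\dot x_2=-x_2,
\end{equation*}
with $\Gamma=\{0\}$. Along paths from $0$ of bounded action, variation of constants bounds first $x_2$ and then $x_1$. So every $c$ is admissible, and there are Lyapunov extensions of every height.

The system itself has no OHD near $0$. Indeed, \eqref{ORT} gives $\nabla V(0)=0$ and $G^2=G$ for the Hessian $G$ at $0$. Equation \eqref{DIV} reads $\Delta V=2$, so $G$ is the identity. By \eqref{ORT} again, the cubic part of $V$ is $-x_1x_2^2/3$. It is not harmonic, which contradicts $\Delta V=2$.

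We claim that every transverse extension of order $N$ and height $c$ satisfies
\begin{equation}\label{LOWER}
\pi^2(N+1)^2+1>2\sqrt c .
\end{equation}
In particular, no Lyapunov extension has a potential with all sublevel sets compact.

The curve $x(t)=p(t)=(e^t,0)$ solves \eqref{HAM}. Define $t_1$ by $e^{2t_1}=2c$, and take $t_0<t_1-1$ very negative. By Lemma \ref{LemLocal} below, $Q$ is smooth near $x(t_0)$, with gradient $p(t_0)$ and value $e^{2t_0}/2$ at that point. By Theorem \ref{ThmNec}, $V-Q\circ\pr$ has a local minimum equal to zero at some point over $x(t_0)$. At this point $\nabla V=(p(t_0),0)$.

Follow the orbit of $F+2\nabla V$ from there. Differentiating \eqref{ORT} shows that $P=\nabla V$ satisfies $\dot P=-DF^TP$ along it. As $f$ does not depend on $z$, the component $V_z$ remains zero, and $(x,V_x)$ solves \eqref{HAM}. The orbit is therefore a lift of $x(t)$ on which $V=e^{2t}/2$. It exists up to time $t_1$, and equality holds in \eqref{LIFT}.

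On $[t_1-1,t_1]$ consider the paths $\gamma_s=(e^t,s\eta(t))$, where $\eta$ is a linear combination of the functions $\sin j\pi(t-t_1)$, $1\le j\le N+1$. Lift them from the point of the above orbit at time $t_1-1$, and call the endpoints $(x(t_1),z_s)$. By counting dimensions, there is $\eta\ne0$ with $z_s-z_0=O(s^2)$. Since $V_z=0$ at $(x(t_1),z_0)$, inequality \eqref{LIFT} gives $I(\gamma_s)\ge I(\gamma_0)-O(s^4)$. On the other hand,
\begin{equation*}
I(\gamma_s)-I(\gamma_0)=\frac{s^2}4\int_{t_1-1}^{t_1}\big(\dot\eta^2+(1-4e^t)\eta^2\big)\,\mathrm{d}t+O(s^4).
\end{equation*}
Hence $\pi^2(N+1)^2+1\ge4e^{t_1-1}=4\sqrt{2c}/e$, which implies \eqref{LOWER}.
\end{Example}

Nor can Theorem \ref{ThmMain} be extended to strange attractors. The irregularity of their quasipotentials is known in the physics literature \cite{GrahamHammTel}. The following theorem shows that finitely many auxiliary states cannot repair it. The proof uses Yomdin's method of polynomial approximation.

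\begin{Theorem}\label{ThmFractal}
Suppose that, for some $C,\lambda>0$, all solutions of \eqref{SYS} starting near $\Gamma$ satisfy
\begin{equation*}
\dist(x(t),\Gamma)\le Ce^{-\lambda t}\dist(x(0),\Gamma),\qquad t\ge0.
\end{equation*}
If a transverse extension exists, then the upper box dimension of $\Gamma$ is an integer.
\end{Theorem}

\begin{proof}
Choose $T$ with $Ce^{-\lambda T}\le1/2$. Let $\gamma$ start on $\Gamma$ at time $0$ and have small action, and put $d_j=\dist(\gamma(jT),\Gamma)$. Gronwall's inequality gives $d_{j+1}\le d_j/2+C'\sqrt{I(\gamma)}$, and it bounds the distance at intermediate times by $Cd_j+C'\sqrt{I(\gamma)}$. Thus $\dist(x,\Gamma)^2=O(Q(x))$ as $Q(x)\to0$. Shrink $U$ so that the extension has a positive height. By Theorem \ref{ThmNec},
\begin{equation}\label{QUAD}
\dist(x,\Gamma)^2=O\big(V(x,z)\big)\quad\text{as }V(x,z)\to0 .
\end{equation}

Fix an integer $r$. For small $\varepsilon$, cover $\{V=0\}$ by $O(\varepsilon^{-2(n+N)/r})$ closed cubes, on each of which $V$ differs by at most $\varepsilon^2$ from a polynomial $P$ of degree less than $r$. For each cube, let $A\subset\R^n$ be the projection of its intersection with $\{P\le\varepsilon^2\}$. The sets $A$ cover $\Gamma$. By \eqref{QUAD}, they lie within distance $O(\varepsilon)$ of $\Gamma$.

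Let $\mathcal{N}(A,t)$ be the least number of balls of radius $t$ that cover $A$. Let $v_i(A)$ be the integral, over all affine planes $\Pi$ of codimension $i$, of the number of components of $A\cap\Pi$. Vitushkin's inequality \cite[Chapter 3]{YomdinComte} states that
\begin{equation*}
\mathcal{N}(A,t)\le C_n\sum_{i=0}^nv_i(A)\,t^{-i}.
\end{equation*}
Since $A$ is semialgebraic of bounded complexity, the number of components of $A\cap\Pi$ is bounded in terms of $n,N,r$. The planes meeting a ball of radius $s$ have measure $O(s^i)$. Hence $v_i(A)=O(s^i\mathcal{N}(A,s))$, uniformly in $s>0$.

Let $D$ be the upper box dimension of $\Gamma$, and let $\eta>0$. Taking $s=1$, and then $s$ a large multiple of $\varepsilon$, we obtain $v_i(A)=O(1)$ and $v_i(A)=O(\varepsilon^{i-D-\eta})$. Suppose that $D$ is not an integer. Use the first bound for $i<D$ and the second for $i>D$, with $\varepsilon=t^2$. Then
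\begin{equation*}
\mathcal{N}(\Gamma,t)=O\Big(t^{-4(n+N)/r}\big(t^{-\lfloor D\rfloor}+t^{-(2D-\lceil D\rceil+2\eta)}\big)\Big).
\end{equation*}
Both $\lfloor D\rfloor$ and $2D-\lceil D\rceil$ are smaller than $D$. For large $r$ and small $\eta$, this contradicts the definition of $D$.
\end{proof}

\section{Existence for equilibria and limit cycles}\label{Sec3}

Throughout this section, $\Gamma$ is an exponentially stable equilibrium or limit cycle. We first solve \eqref{ORT} with finitely many auxiliary states, and then add one more state to solve \eqref{DIV}.

\subsection{The orthogonality condition}

The local picture is classical (see \cite{DayDarden} for equilibria). We recall the argument.

\begin{Lemma}\label{LemLocal}
For small $\delta>0$, the function $Q$ is smooth on $\{Q<2\delta\}$. On this set, $(f,Q)$ is a regular transverse extension of order $0$ and of every height less than $2\delta$. The graph of $\nabla Q$ is the local unstable manifold of $\Gamma\times\{0\}$ for \eqref{HAM}. Every solution of \eqref{HAM} that tends to $\Gamma\times\{0\}$ as $t\to+\infty$ has $p\equiv0$.
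\end{Lemma}

\begin{proof}
The set $\{p=0\}$ is invariant, lies in $\{H=0\}$, and carries the flow of $f$. By the symmetry of Hamiltonian spectra, $\Gamma\times\{0\}$ is either a hyperbolic equilibrium or a closed orbit that is hyperbolic within $\{H=0\}$. Its stable and unstable manifolds are smooth, $n$-dimensional, Lagrangian and contained in $\{H=0\}$. The local stable manifold thus lies in $\{p=0\}$. This gives the last assertion, because $H$ is conserved and the equation for $p$ is linear.

Let $(\xi,\eta)$ be tangent to the unstable manifold at a point of $\Gamma\times\{0\}$. Transport it by the linearized flow, $\dot\xi=Df\xi+2\eta$, $\dot\eta=-Df^T\eta$. As $t\to-\infty$, $\xi$ stays bounded and $\eta\to0$. Hence
\begin{equation*}
\left<\xi(0),\eta(0)\right>=2\int_{-\infty}^0\Vert\eta\Vert^2\,\mathrm{d}t .
\end{equation*}
In particular, $\xi(0)=0$ implies $\eta=0$. So the local unstable manifold is the graph of a closed $1$-form vanishing on $\Gamma$, that is, of $\nabla S_0$ for a function $S_0$ vanishing on $\Gamma$. The same identity shows that the Hessian of $S_0$ is positive semidefinite along $\Gamma$. If $\xi$ is in its kernel, then $(\xi,0)$ is tangent to both invariant manifolds, so $\xi$ is tangent to $\Gamma$. Since $H(x,\nabla S_0)=0$, the pair $(f,S_0)$ is a regular transverse extension near $\Gamma$. Theorem \ref{ThmNec} gives $S_0=Q$ and identifies their small sublevel sets.
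\end{proof}

\begin{Lemma}\label{LemOrth}
If $c$ is admissible, then there is a regular transverse extension of some height greater than $c$.
\end{Lemma}

\begin{proof}
Fix an admissible $c_1>c$, and a bounded open neighborhood $O$ of $K=\{Q\le c_1\}$. Take $\delta<c/2$ as in Lemma \ref{LemLocal}. Choose a smooth function $\Psi$ on $[0,2\delta)$ with $\Psi(t)=t$ for $t\le\delta$, $\Psi'\ge1$, and $\Psi(t)\to\infty$ as $t\to2\delta$.

\emph{Step 1. Short extremals.} Consider the solution of \eqref{HAM} starting at $(x,P/\tau)$, where $x\in O$ and $\Vert P\Vert\le1$. In the time variable $t/\tau$, the equations for $(x,\tau p)$ become $x'=\tau f+2P$, $P'=-\tau Df^TP$. As $\tau\to0$, the position at time $\tau$ therefore converges to $x+2P$, uniformly with its first derivatives.

Fix $\tau$ small. Then any $x\in O$ and $y$ with $\Vert y-x\Vert<1$ are joined in time $\tau$ by exactly one extremal with $\Vert p(0)\Vert<1/\tau$, and it depends smoothly on $(x,y)$. Let $A(x,y)$ be its action. The first variation formula gives
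\begin{equation*}
A_x=-p(0),\qquad A_y=p(\tau),
\end{equation*}
and the matrix $A_{xy}$ is invertible. We also require $\tau\max_K\Vert f\Vert+2\sqrt{\tau c_1}\le1/2$.

\emph{Step 2. The potential.} For an integer $m$, write $y=(y_0,\dots,y_{m-1})$ and $y_m=x$, and set
\begin{equation*}
S(x,y)=\Psi\big(Q(y_0)\big)+\sum_{i=0}^{m-1}A(y_i,y_{i+1}).
\end{equation*}
This function is smooth on the open set where $Q(y_0)<2\delta$, all $y_i\in O$, and all $\Vert y_{i+1}-y_i\Vert<1$. If $S\le c_1$, then $Q\le c_1$ along the broken extremal through the $y_i$. That path thus lies in $K$, and $\Vert y_{i+1}-y_i\Vert\le1/2$ by the Cauchy--Schwarz inequality. It follows that $\{S\le c_1\}$ is compact.

The point $y_0$ and the initial momenta $p_i$ of the $m$ pieces form a system of coordinates. In these coordinates, $S$ is locally bounded below by a positive multiple of $\dist(y_0,\Gamma)^2+\sum\Vert p_i\Vert^2$. It vanishes exactly when $y_0\in\Gamma$ and all $p_i=0$. Hence $\{S=0\}$ projects diffeomorphically onto $\Gamma$, and the Hessian is positive definite normally to it.

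The equation $S_y=0$ says that the pieces form a single solution of \eqref{HAM} on $[0,m\tau]$ with $p(0)=\nabla(\Psi\circ Q)(y_0)$. Moreover $S_x=p(m\tau)$. Thus $\nabla S=0$ forces $p\equiv0$ and $y_0\in\Gamma$, and therefore $S=0$. Finally, the map $S_y$ is a submersion. Indeed, its derivative with respect to $(y_1,\dots,y_m)$ is block triangular, with the invertible diagonal blocks $A_{xy}(y_i,y_{i+1})$.

\emph{Step 3. Choice of $m$.} We claim that for large $m$, the conditions $S_y=0$ and $S\le c_1$ imply $Q(y_0)<\delta$. Otherwise, let $m\to\infty$ and pass to a limit of the initial points. We obtain a solution of \eqref{HAM} on $[0,\infty)$ with
\begin{equation*}
p(0)\ne0,\qquad x(t)\in K,\qquad\int_0^\infty\Vert p\Vert^2\mathrm{d}t\le c_1 .
\end{equation*}
Since $\Vert\dot p\Vert\le C\Vert p\Vert$, we have $p(t)\to0$. The $\omega$-limit set is then a compact invariant subset of $\mathcal{D}\times\{0\}$, so it lies in $\Gamma\times\{0\}$. Lemma \ref{LemLocal} gives $p\equiv0$, a contradiction.

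\emph{Step 4. The auxiliary dynamics.} Fix such an $m$, and let $U=\{S<c_1\}$. At the points of $U$ where $S_y=0$, conservation of $H$ gives
\begin{equation*}
H(x,S_x)=H\big(y_0,\nabla Q(y_0)\big)=0 .
\end{equation*}
As $S_y$ is a submersion, Hadamard's lemma and a partition of unity yield a smooth map $w:U\to\R^{nm}$ with $H(x,S_x)=-\left<w,S_y\right>$. Then $F=(f,w-S_y)$ satisfies
\begin{equation*}
\left<F+\nabla S,\nabla S\right>=H(x,S_x)+\left<w,S_y\right>=0 .
\end{equation*}
This transverse extension is regular and has every height less than $c_1$.
\end{proof}

\subsection{The divergence condition}

With one auxiliary state, the two equations \eqref{ORT} and \eqref{DIV} reduce to a single linear equation. To see this, we describe the level set $\{V=E\}$ as a graph $z=M(x,E)$.

\begin{Lemma}\label{LemWave}
Let $F(x)$ be a smooth vector field. Let $M(x,E)$ be a smooth function on an open set, strictly increasing in $E$ with $M_E>0$, which satisfies
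\begin{equation}\label{WAVE}
\Delta_xM=\dv_x(M_EF).
\end{equation}
Define $V$ by $V(x,M(x,E))=E$, and put
\begin{equation}\label{HFIELD}
h=\left(F+V_x,\ -\frac{\left<F+V_x,V_x\right>}{V_z}\right).
\end{equation}
Then $\left<h,\nabla V\right>=0$, $\dv h=0$, and $-\nabla V+h$ is an extension of $F$. The same holds if $x$ ranges over a Riemannian manifold and the product metric is used.
\end{Lemma}

\begin{proof}
Only the divergence needs checking. We have $V_x=-M_x/M_E$. In the coordinates $(x,E)$, the volume form is $M_E\,\mathrm{d}x\,\mathrm{d}E$, and $h$ has components $(F-M_x/M_E,\,0)$. Hence $M_E\dv h=\dv_x(M_EF-M_x)=0$.
\end{proof}

For the rest of this section, fix a regular transverse extension $(F,S)$ of height $c_3$, and numbers $0<c<c_2<c_3$. To lighten the notation, we now write $x\in\R^d$ for all its variables, and $\Gamma$ for $\{S=0\}$. This set is positively invariant and projects diffeomorphically onto the original attractor, so it is an equilibrium or a closed orbit of $F$. We look for a solution of \eqref{WAVE} of the form
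\begin{equation*}
M(x,E)=\mu(x,s),\qquad s=E-S(x)>0 .
\end{equation*}
Since $F+\nabla S$ is orthogonal to $\nabla S$, we have
\begin{equation}\label{FLUX}
\begin{split}
M_EF-M_x&=\mu_s(F+\nabla S)-\mu_x,\\
\dv_x(M_EF-M_x)&=\left<F+2\nabla S,\nabla\mu_s\right>+(\dv F+\Delta S)\mu_s-\Delta\mu .
\end{split}
\end{equation}
On the right, $\nabla$ and $\Delta$ act on $x$ at fixed $s$.

Let $\chi=\chi_0(S)$, where $\chi_0$ is smooth with values in $[0,1]$, equals $1$ on $[0,c_2]$, and is positive exactly on $[0,c_3)$. Regard the compact set $\{S\le c_3\}$ as a subset of a large flat torus $\mathbb{T}^d$. On this torus define
\begin{equation*}
v=\chi\,(F+2\nabla S),\qquad b=\chi\,(\dv F+\Delta S)+1-\chi,\qquad\T a=\left<v,\nabla a\right>+ba .
\end{equation*}
Where $S\le c_2$, equation \eqref{WAVE} becomes $\T\mu_s=\Delta\mu$. Note that
\begin{equation*}
\left<v,\nabla S\right>=\chi\Vert\nabla S\Vert^2,
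\end{equation*}
and that $\Vert\nabla S\Vert^2$, $S$ and $\dist(\cdot,\Gamma)^2$ are comparable near $\Gamma$. So $\Gamma$ is exponentially stable for $-v$, and it attracts all of $\{\chi>0\}$. Fix a point $x_0\in\Gamma$.

\begin{Lemma}\label{LemTransport}
Let $a\in C^1(\mathbb{T}^d)$ satisfy $\T a=\lambda\chi$ for a constant $\lambda$. Then $\lambda=0$. If $a(x_0)=0$, then $a\equiv0$. If $a(x_0)=1$, then $a>0$ on $\{\chi>0\}$.
\end{Lemma}

\begin{proof}
The field $F+\nabla S$ preserves $S$. On $\Gamma$ it equals $v$ and has divergence $b$. Its linearized flow over one period (over any time, for an equilibrium) preserves the Hessian of $S$ and the tangent vectors of $\Gamma$, so it has determinant one. By Liouville's formula, $b$ has zero time average on $\Gamma$. Every backward orbit of $v$ in $\{\chi>0\}$ converges exponentially to an orbit in $\Gamma$. Hence $J(t)=\int_0^tb\,\mathrm{d}t'$ is bounded along it.

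Along any orbit, $\frac{\mathrm{d}}{\mathrm{d}t}(ae^J)=\lambda\chi e^J$. On $\Gamma$ the function $ae^J$ is bounded, so $\lambda=0$. Thus $ae^J$ is constant along every orbit. If $a(x_0)=0$, then $a=0$ on $\Gamma$, and letting $t\to-\infty$ gives $a=0$ on $\{\chi>0\}$. Where $\chi=0$ we have $a=\T a=0$. If $a(x_0)=1$, then $a$ is real by the previous case. It is positive on $\Gamma$, hence near $\Gamma$, and hence on $\{\chi>0\}$.
\end{proof}

The Laplace transform in $s$ turns $\T\mu_s=\Delta\mu$ into $(\T-\beta^{-1}\Delta)a=0$. To remove the kernel of $\T$, we add a term of rank one and set
\begin{equation*}
P_\beta a=\T a-\beta^{-1}\Delta a+a(x_0)\chi,\qquad P_\infty a=\T a+a(x_0)\chi .
\end{equation*}
By Lemma \ref{LemTransport}, $P_\infty$ is injective on $C^1$. Let $\Vert\cdot\Vert_r$ be the norm of the complex Sobolev space $H^r(\mathbb{T}^d)$. The point of the next estimate is that it is uniform in $\operatorname{Im}\beta$.

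\begin{Lemma}\label{LemResolvent}
For every sufficiently large integer $r$, there are $\beta_r,C_r>0$ with the following property. If $\re\beta\ge\beta_r$, then $P_\beta:H^{r+2}\to H^r$ is invertible and $\Vert a\Vert_r\le C_r\Vert P_\beta a\Vert_r$.
\end{Lemma}

\begin{proof}
\emph{Step 1. A pointwise inequality.} Let $\psi_t$ be the flow of $v$. For a covector $\xi$ at $x$, put
\begin{equation*}
\xi_t=\big(D\psi_t(x)^T\big)^{-1}\xi,\qquad|\xi|^2=\int_0^T\Vert\xi_t\Vert^2\,\mathrm{d}t .
\end{equation*}
Extend this Hermitian metric, denoted by $(\cdot,\cdot)$, to covariant tensors. The Lie derivative then satisfies
\begin{equation*}
\re(\mathcal{L}_vu,u)=\tfrac12\left<v,\nabla|u|^2\right>+B(u),
\end{equation*}
where the Hermitian form $B$ is $-\frac12$ times the Lie derivative of the metric. On covectors, $B(\xi)=\frac12(\Vert\xi\Vert^2-\Vert\xi_T\Vert^2)$. On $r$-tensors, $B$ is a sum of $r$ such terms, one for each slot.

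At points of $\Gamma$, the covectors that annihilate $v$ are those conormal to $\Gamma$, and they are contracted exponentially by the flow. Fix $T$ so large that $B(\xi)\ge\lambda_0|\xi|^2$ for all of them, with $\lambda_0>0$. Write $\iota_v$ for contraction with $v$. A symmetric $r$-tensor $u$ at a point of $\Gamma$ with $\iota_vu=0$ is conormal in every slot, so $B(u)\ge r\lambda_0|u|^2$.

Consider, on symmetric $r$-tensors, the forms
\begin{equation*}
q_0(u)=\big(b-\tfrac12\dv v\big)|u|^2+B(u),\qquad
q_1(u)=\tfrac12\chi\Vert\nabla S\Vert^2|u|^2+|\iota_vu|^2 .
\end{equation*}
We have $q_1\ge0$. Suppose that $q_1(u)=0$ and $u\ne0$. One possibility is that $\chi=0$ at the base point. There $v$ and $Dv$ vanish and $b=1$, so $q_0(u)=|u|^2$. The other possibility is that the base point is in $\Gamma$ and $\iota_vu=0$. Then $q_0(u)>0$, provided $r$ is large. Fix such an $r$, with $r>d/2+1$. By compactness, there are $\kappa,\delta>0$ such that
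\begin{equation}\label{POS}
q_0(u)+\kappa q_1(u)\ge\delta|u|^2
\end{equation}
at every point of $\mathbb{T}^d$.

\emph{Step 2. The energy estimate.} Extend $S$ smoothly from $\{S\le c_3\}$ to $\mathbb{T}^d$, and let $\omega=e^{-\kappa S}$. In this step $\Vert u\Vert^2=\int|u|^2\omega$, and constants are independent of $\beta$. Put $\varepsilon=1/\beta$, so that
\begin{equation}\label{DISC}
|\varepsilon|^2=\frac{\re\varepsilon}{\re\beta}.
\end{equation}
Let $a\in H^{r+2}$, and let $u=D^ra$ be the tensor of its derivatives of order $r$. Then
\begin{equation*}
D^rP_\beta a=\mathcal{L}_vu+bu-\varepsilon\Delta u+e_1,\qquad
D^{r-1}P_\beta a=\iota_vu-\varepsilon\Delta D^{r-1}a+e_2,
\end{equation*}
with $\Vert e_1\Vert+\Vert e_2\Vert\le C\Vert a\Vert_{r-1}$. Integration by parts and \eqref{POS} give
\begin{equation*}
\re\int(\mathcal{L}_vu+bu,u)\,\omega\ge\delta\Vert u\Vert^2-\kappa\Vert\iota_vu\Vert^2 .
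\end{equation*}
Integration by parts and \eqref{DISC} give
\begin{equation*}
\begin{split}
\re\int(-\varepsilon\Delta u,u)\,\omega&\ge(\re\varepsilon)\Vert\nabla u\Vert^2-C|\varepsilon|\,\Vert\nabla u\Vert\,\Vert u\Vert\\
&\ge\frac{\re\varepsilon}2\Vert\nabla u\Vert^2-\frac{C}{\re\beta}\Vert u\Vert^2,
\end{split}
\end{equation*}
where $\Vert\nabla u\Vert^2=\sum_j\Vert\partial_ju\Vert^2$. The formula for $D^{r-1}P_\beta a$ and \eqref{DISC} give
\begin{equation*}
\Vert\iota_vu\Vert^2\le C\Big(\Vert P_\beta a\Vert_{r-1}^2+\Vert a\Vert_{r-1}^2+\frac{\re\varepsilon}{\re\beta}\Vert\nabla u\Vert^2\Big).
\end{equation*}
For large $\re\beta$, both terms with the factor $1/\re\beta$ are absorbed. We obtain
\begin{equation}\label{GARDING}
\Vert a\Vert_r\le C\big(\Vert P_\beta a\Vert_r+\Vert a\Vert_{r-1}\big).
\end{equation}

\emph{Step 3. Removal of the lower order term.} If the asserted estimate failed, there would be sequences with $\re\beta_j\to\infty$, $\Vert a_j\Vert_r=1$ and $\Vert P_{\beta_j}a_j\Vert_r\to0$. A subsequence of $a_j$ converges in $H^{r-1}$ to some $a\in H^r\subset C^1$. Then $a\ne0$ by \eqref{GARDING}, and $P_\infty a=0$, which is impossible. Finally, $P_\beta$ differs from the isomorphism $\varepsilon(1-\Delta):H^{r+2}\to H^r$ by a compact operator. Being injective, it is invertible.
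\end{proof}

\begin{Lemma}\label{LemSolution}
There is a function $\mu(x,s)=\sqrt s\,\nu(x,s)$, with $\nu$ smooth on $\mathbb{T}^d\times[0,\infty)$, such that
\begin{equation*}
\T\mu_s=\Delta\mu,\qquad\mu_s>0,\qquad\nu(x,0)>0
\end{equation*}
whenever $x\in\{S\le c_2\}$ and $0<s\le c_2$.
\end{Lemma}

\begin{proof}
\emph{Step 1. Inversion of the Laplace transform.} For smooth $g$, the functions $P_\beta^{-1}g$ stay bounded in every $H^r$ as $\beta\to+\infty$. Passing to a limit shows that $P_\infty a=g$ has a smooth solution. Define $a_0,a_1,\dots$ by $P_\infty a_0=\chi$ and $P_\infty a_{j+1}=\Delta a_j$. By Lemma \ref{LemTransport}, $a_0(x_0)=1$, and $a_0>0$ on $\{\chi>0\}$.

The function $a(\beta)=P_\beta^{-1}\chi$ is holomorphic with values in $H^r$ for $\re\beta>\beta_r$. For every $J\ge1$ it satisfies
\begin{equation*}
a(\beta)=\sum_{j<J}\beta^{-j}a_j+\beta^{-J}P_\beta^{-1}\Delta a_{J-1}.
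\end{equation*}
By Lemma \ref{LemResolvent}, the last term is $O(|\beta|^{-J})$ in $H^r$ throughout that half-plane. Let
\begin{equation*}
\mu(\cdot,s)=\frac1{2\pi i}\int_{\re\beta=\sigma}e^{\beta s}\beta^{-3/2}a(\beta)\,\mathrm{d}\beta .
\end{equation*}
This function is real, and it does not depend on the large number $\sigma$. The expansion of $a(\beta)$ gives
\begin{equation*}
\mu(\cdot,s)=\sum_{j<J}\frac{s^{j+1/2}}{(j+\frac12)!}\,a_j+R_J(s),\qquad s\ge0,
\end{equation*}
where $R_J\in C^J(\R;H^r)$ vanishes for $s\le0$. In particular $s^{-1/2}R_J$ is of class $C^{J-1}$ on $[0,\infty)$. As $J$ and $r$ are arbitrary, $\nu=\mu/\sqrt s$ is smooth. Moreover $\nu(\cdot,0)$ is a positive multiple of $a_0$.

Since $(\T-\beta^{-1}\Delta)a(\beta)$ is a scalar multiple of $\chi$, we have
\begin{equation}\label{DEFECT}
\T\mu_s-\Delta\mu=\ell(s)\chi,\qquad s>0,
\end{equation}
where $\ell(s)=(\pi s)^{-1/2}-\mu_s(x_0,s)$ is continuous on $[0,\infty)$.

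\emph{Step 2. The term of rank one does no harm.} Let $0<E\le c_2$ and $M(x,E)=\mu(x,E-S(x))$. By \eqref{FLUX} and \eqref{DEFECT}, the field $\mu_s(F+\nabla S)-\mu_x$, evaluated at $s=E-S(x)$, has divergence $\ell(E-S)$ on $\{S<E\}$. Its first term is tangent to the level sets of $S$. Its second term is $O(\sqrt\eta)$ on $\{S=E-\eta\}$. The divergence theorem, with $\eta\to0$, yields
\begin{equation*}
0=\int_{\{S<E\}}\ell\big(E-S(x)\big)\,\mathrm{d}x=\int_0^E\ell(E-t)\,\varpi(t)\,\mathrm{d}t .
\end{equation*}
Here $\varpi(t)=\frac{\mathrm{d}}{\mathrm{d}t}\operatorname{vol}\{S<t\}$ is positive and integrable on $(0,c_2]$.

Titchmarsh's theorem \cite{Titchmarsh} states that if the convolution of two integrable functions vanishes on $[0,c_2]$, then they vanish almost everywhere on intervals $[0,t_1]$ and $[0,t_2]$ with $t_1+t_2\ge c_2$. Hence $\ell=0$ on $[0,c_2]$.

\emph{Step 3. Monotonicity.} There are $\delta,C>0$ such that, on $\{S\le c_2\}$, we have $\mu_s\ge1$ for $0<s\le\delta$ and $|\mu_s|\le C$ for $\delta\le s\le c_2$. For $\lambda>0$, put
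\begin{equation*}
\tilde\mu(x,s)=\mu(x,s)+\lambda\int_0^se^{\lambda(s-t)}\mu(x,t)\,\mathrm{d}t .
\end{equation*}
This is again $\sqrt s$ times a smooth function, with the same leading coefficient. Because $\mu(x,0)=0$, the operation commutes with $\partial_s$. So $\tilde\mu$ solves the same equation for $s\le c_2$, and $\tilde\mu_s>0$ for $s\le\delta$. For $\delta\le s\le c_2$,
\begin{equation*}
\begin{split}
\tilde\mu_s&\ge-C+\big(e^{\lambda s}-e^{\lambda(s-\delta)}\big)-C\big(e^{\lambda(s-\delta)}-1\big)\\
&=e^{\lambda(s-\delta)}\big(e^{\lambda\delta}-1-C\big).
\end{split}
\end{equation*}
This is positive for large $\lambda$, and then $\tilde\mu$ is the required function.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
Necessity is contained in Theorem \ref{ThmNec}. For sufficiency, take $(F,S)$ from Lemma \ref{LemOrth} in case 1), and from Lemma \ref{LemLocal} in case 2). Let $\mu$ be given by Lemma \ref{LemSolution}.

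For $S(x)\le c_2$, the function $s\mapsto\mu(x,s)^2=s\,\nu(x,s)^2$ is smooth on $[0,c_2]$. Its derivative is positive, also at $s=0$. Let $\sigma(x,\cdot)$ be its inverse, and define
\begin{equation*}
V(x,z)=S(x)+\sigma(x,z^2)
\end{equation*}
on the open set $U=\{(x,z):S(x)<c_2,\ |z|<\mu(x,c_2-S(x))\}$ in $\R^{d+1}$.

The function $V$ is smooth, $V(x,0)=S(x)$, and $V_z$ is $z$ times a smooth positive function. Hence $V$ and $\nabla V$ vanish exactly on $\Gamma\times\{0\}$, and the Hessian is positive definite normally to this set. Also $\{V\le c\}=\{S\le c,\ |z|\le\mu(x,c-S)\}$ is compact.

Define $h$ by \eqref{HFIELD}. The numerator $\left<F+V_x,V_x\right>$ vanishes at $z=0$, since $(F,S)$ is a transverse extension. So $h$ is smooth on $U$. For $z>0$, Lemma \ref{LemWave} applies to $M(x,E)=\mu(x,E-S(x))$ and gives $\dv h=0$. The same follows for $z<0$ by symmetry, and for $z=0$ by continuity. Thus $-\nabla V+h$ has an OHD with potential $V$. It extends $F$, and hence $f$, so it is the desired Lyapunov extension.
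\end{proof}

\section{Gibbs representation of stationary densities}\label{Sec4}

Add noise to \eqref{SYS}, and consider
\begin{equation}\label{SDE}
\mathrm{d}X=f(X)\,\mathrm{d}t+\sqrt{2/\beta}\,\mathrm{d}B,
\end{equation}
where $B$ is a standard Brownian motion. A stationary density satisfies
\begin{equation}\label{FP}
\Delta\rho=\beta\dv(\rho f).
\end{equation}
If noise of the same strength is added to all the states of an extension, then the first component still solves \eqref{SDE}. If the extension has an OHD, then every smooth function $\zeta$ satisfies
\begin{equation}\label{CUT}
\Delta G-\beta\dv(GF)=\dv\big(\zeta'(V)e^{-\beta V}\nabla V\big),\qquad G=\zeta(V)e^{-\beta V}.
\end{equation}
In particular, $e^{-\beta V}$ solves the stationary equation of the extension. This suggests that the stationary density of \eqref{SDE} is a marginal of a Gibbs density.

\subsection{Stable systems}

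\begin{Theorem}\label{ThmGibbs}
Suppose that $\left<f(x),x\right>\le C_0-\lambda_0\Vert x\Vert^2$ for some $C_0,\lambda_0>0$, and that $\Gamma$ is an exponentially stable equilibrium or limit cycle whose DA is dense in $\R^n$. Let $\rho_\beta$ be the stationary probability density of \eqref{SDE}. Let $V$ be the potential of a Lyapunov extension of height $c$, which exists for every admissible $c$. Then, for every $c'<c$,
\begin{equation*}
\rho_\beta(x)=\frac1{Z_\beta}\int_{\{z:\,V(x,z)\le c\}}e^{-\beta V(x,z)}\,\mathrm{d}z+O(e^{-\beta c'})
\end{equation*}
as $\beta\to\infty$, locally uniformly in $x$. Here $Z_\beta=\int_{\{V\le c\}}e^{-\beta V}$.
\end{Theorem}

\begin{proof}
Fix $c''$ with $\max(c',0)<c''<c$, and a cutoff $\zeta\ge0$ that equals $1$ on $[0,c'']$ and is supported in $[0,c)$. Let $g$ be the probability density proportional to $\int\zeta(V)e^{-\beta V}\mathrm{d}z$. The normalizing constant is at least $\beta^{-C}$, because $V$ is smooth and has a zero. So $g$ differs from the marginal in the statement by $O(\beta^Ce^{-\beta c''})$. Integrating \eqref{CUT} in $z$ gives
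\begin{equation}\label{ALMOST}
\Delta g-\beta\dv(gf)=O(\beta^Ce^{-\beta c''}),
\end{equation}
with support in a fixed compact set.

Let $\mathcal{P}_t$ be the transition kernel of \eqref{SDE}, and put $W(x)=\Vert x\Vert^2$. By dissipativity, $\mathcal{P}_TW\le W/2+K_0$ for all large $T$ and all $\beta\ge1$, with a fixed $K_0>0$. We claim that for every $\delta>0$ there are a large $T$ and a probability measure $\nu$ such that, for large $\beta$,
\begin{equation}\label{MINOR}
\mathcal{P}_T(x,\cdot)\ge\alpha\nu\quad\text{whenever }W(x)\le8K_0,\qquad\alpha=e^{-3\delta\beta}.
\end{equation}

To see this, fix $x_0\in\Gamma$. From any such $x$, move a short distance to a point of a fixed finite subset of $\mathcal{D}$. Follow the flow until it is close to $\Gamma$, and move onto $\Gamma$. Then travel along $\Gamma$, with speed multiplied by $1+O(1/T')$, so as to reach $x_0$ at a prescribed large time $T'$. The action of this path can be kept below $\delta$, uniformly in $x$.

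By the Freidlin--Wentzell lower bound \cite[Chapter 4]{FW}, the process lies in the ball of any fixed radius $\eta$ about $x_0$ at time $T'$ with probability at least $e^{-2\delta\beta}$. In the variables $(\beta x,\beta t)$, the forward equation has bounded coefficients near $x_0$. A chain of $O(\eta\beta)$ parabolic Harnack inequalities therefore bounds the density at time $T=T'+\eta$ on the whole ball from below, by $e^{-C\eta\beta}$ times its maximum on the ball at time $T'$. Taking $C\eta\le\delta$ proves \eqref{MINOR}.

We now use Harris' theorem in the quantitative form \cite[Theorem 1.3]{HairerMattingly}. Under the two bounds above, $\mathcal{P}_T$ contracts differences of probability measures by the factor $1-\alpha/12$, in the total variation norm with weight $1+\alpha W/(2K_0)$. In this norm, $g\mathcal{P}_T-g=O(\beta^Ce^{-\beta c''})$ by \eqref{ALMOST}. Hence
\begin{equation*}
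\Vert\rho_\beta-g\Vert_{L^1}=O\big(\beta^Ce^{-\beta(c''-3\delta)}\big).
\end{equation*}
Finally, $\rho_\beta-g$ also satisfies \eqref{ALMOST}. Interior elliptic estimates on balls of radius $1/\beta$ turn the $L^1$ bound into a locally uniform one, at the cost of a power of $\beta$. It remains to take $3\delta<c''-c'$.
\end{proof}

\begin{Remark}
By Theorem \ref{ThmNec}, the main term in Theorem \ref{ThmGibbs} is $e^{-\beta(Q(x)+o(1))}$ where $Q(x)<c$. At each such point the relative error is therefore exponentially small. So the asymptotics of $\rho_\beta$, to all orders, are those of a finite-dimensional Laplace integral with a smooth phase, whether or not $Q$ is differentiable at the point.
\end{Remark}

\subsection{Arbitrary systems on closed manifolds}

Theorem \ref{ThmFractal} shows that a smooth nonnegative potential is not available for all attractors. If we allow the potential to be unbounded below, then no assumption on the dynamics is needed, and the representation becomes exact. We work on a closed manifold, so that \eqref{FP} needs no condition at infinity. Note that the restriction of \eqref{SYS} to any bounded region extends to a flat torus.

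\begin{Theorem}\label{ThmAll}
Let $f$ be a smooth vector field on a closed connected Riemannian manifold $\mathcal{M}$ of dimension $n$. For $\beta\in\R$, let $\rho_\beta$ be the positive solution of \eqref{FP} with mean one. Then $f$ has a smooth extension $(f,k)$ on $\mathcal{M}\times(0,1)$ with an OHD for the product metric, whose potential satisfies $V_z>0$ and
\begin{equation*}
\int_0^1e^{-\beta V(x,z)}\,\mathrm{d}z=Z(\beta)\,\rho_\beta(x)\qquad\text{for all }x\in\mathcal{M},\ \beta\in\R,
\end{equation*}
with $0<Z(\beta)<\infty$. The potential tends to $-\infty$ as $z\to0$, and to $+\infty$ as $z\to1$.
\end{Theorem}

\begin{proof}
\emph{Step 1. A solution of \eqref{WAVE} of unknown sign.} Let $Ka=\Delta^{-1}\dv(af)$, where $\Delta^{-1}$ takes values of mean zero. For real $\beta$, the solutions of \eqref{FP} are the multiples of $\rho_\beta$. Hence $1-\beta K$ is invertible on $L^2(\mathcal{M})$, and $\rho_\beta=(1-\beta K)^{-1}1$.

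The operator $K$ gains one derivative, so it belongs to the Schatten class of exponent $p=n+1$. Let $\Theta(\beta)=\det_p(1-\beta K)$ be its regularized determinant. By Carleman's inequality \cite[Section XI.9]{DunfordSchwartz}, both $\Theta(\beta)$ and $\Theta(\beta)(1-\beta K)^{-1}$ are entire and bounded by $Ce^{C|\beta|^p}$. Also, $\Theta$ vanishes only where $1-\beta K$ is not invertible. It is real on $\R$ and $\Theta(0)=1$, so it is positive on $\R$.

Thus $R(\beta)=\Theta(\beta)\rho_\beta$ extends to an entire family of solutions of \eqref{FP}. Iterating $R=\Theta+\beta KR$ gives a bound of the same form in every Sobolev norm. Set
\begin{equation*}
u(x,E)=\frac1{2\pi i}\int_{\re\beta=b}e^{\beta E-\beta^{4p}}R(\beta)(x)\,\mathrm{d}\beta .
\end{equation*}
In any vertical strip, $\re\beta^{4p}\ge\frac12|\operatorname{Im}\beta|^{4p}-C$. So the integral converges and is independent of $b\in\R$. It follows that $u$ is real and smooth, and that all its derivatives decay faster than any exponential as $|E|\to\infty$. Moreover,
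\begin{equation}\label{TRANSFORM}
\Delta u=\dv(u_Ef),\qquad\int_\R e^{-bE}u(x,E)\,\mathrm{d}E=e^{-b^{4p}}\Theta(b)\rho_b(x)>0 .
\end{equation}

\emph{Step 2. Positivity.} We make $u$ positive by a convolution in $E$. Problems of this kind, for a single function, were studied in \cite{DiamondEssen}. By \eqref{TRANSFORM} and compactness, for every integer $j$ there are $T_j,\eta_j>0$ with the following property. Let $|b-j|\le1$, and let $\psi$ be a measurable function with $0\le\psi(t)\le e^{-bt}$ on $\R$ and $\psi(t)\ge(1-\eta_j)e^{-bt}$ for $|t|\le T_j$. Then $\int\psi(t)u(x,t)\,\mathrm{d}t>0$ for all $x$.

Choose a smooth function $\vartheta:\R\to(0,1]$ with $\vartheta\le\min(1/T_j,\eta_j/T_j^2)$ on $[j-2,j+2]$ for every $j$. Let $\sigma:\R\to\R$ solve $\sigma''=-\vartheta(\sigma')$. Then $\sigma$ is concave, and $\sigma'\to\mp\infty$ as $E\to\pm\infty$. So $e^\sigma$ decays faster than any exponential.

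Given $E$, put $b=\sigma'(E)$ and choose $j$ with $|b-j|\le1$. On $[E-T_j,E+T_j]$, the derivative $\sigma'$ stays in $[j-2,j+2]$, and therefore $|\sigma''|\le\eta_j/T_j^2$. Together with concavity, this shows that $\psi(t)=e^{\sigma(E-t)-\sigma(E)}$ meets the conditions above. Consequently
\begin{equation*}
m(x,E)=\int_\R e^{\sigma(E-t)}u(x,t)\,\mathrm{d}t>0 .
\end{equation*}

\emph{Step 3. The potential.} By \eqref{TRANSFORM}, we have $\int e^{-\beta E}m\,\mathrm{d}E=Z(\beta)\rho_\beta$ for all real $\beta$, with $0<Z(\beta)<\infty$. Add a constant to $\sigma$ so that $Z(0)=1$. Since $\rho_0=1$, the function
\begin{equation*}
M(x,E)=\int_{-\infty}^Em(x,t)\,\mathrm{d}t
\end{equation*}
increases from $0$ to $1$ for every $x$. It solves \eqref{WAVE} with $F=f$. Lemma \ref{LemWave} now gives the extension and its potential on $\mathcal{M}\times(0,1)$. The substitution $z=M(x,E)$ gives the stated integral formula.
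\end{proof}

\section{Conclusions}\label{Sec5}

We have shown that the orthogonal decomposition of linear systems persists for every smooth system with an exponentially stable equilibrium or limit cycle, over any compact part of the DA, provided that auxiliary states are allowed. One state suffices near the attractor. The potential can have a compact sublevel set exactly at those levels where the corresponding sublevel set of the quasipotential is compact and lies in the DA. The number of states cannot be bounded independently of the level, and exponentially attracting sets of non-integer upper box dimension are excluded. For dissipative systems with dense DA, the same potential describes the stationary density with exponential accuracy. On closed manifolds, a potential that is unbounded below describes it exactly for arbitrary dynamics. We have not determined the least possible number of auxiliary states, nor which equilibria without exponential stability have a Lyapunov extension.

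\end{document}
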